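# Minimax Density Estimation on Arbitrary Planar Domains: Penalized Likelihood with a Conformally Invariant Penalty

Claude

*Autonomous unpublished manuscript*

*Abstract:* Existing guarantees for penalized likelihood density estimation over irregular planar domains require a bounded log-density, and their constants depend on the domain in an unspecified way. This paper removes both restrictions by penalizing the gradient of the log-density instead of its second derivatives. The criterion is then unbounded below, but its minimizers over spline spaces converge as the triangulation is refined. For the limit we prove a finite-sample $L_1$ oracle inequality with the same numerical constants for every planar domain and every density. It gives the rate $(K/n)^{1/3}$, where $K$ is the total variation of the Laplacian of the log-density, plus a perimeter term of order $n^{-1/2}$. Zeros, poles and hotspots of arbitrary width are allowed, no logarithmic factor appears, and both terms are matched by minimax lower bounds. In contrast, for every $\varepsilon>0$ there is a density covered by this theory at which kernel estimators and second-order penalized splines have error at least of order $n^{-\varepsilon}$, however they are tuned.

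*Key words and phrases:* Bivariate splines; Complex domain; Liouville equation; Minimax rate; Oracle inequality; Penalized likelihood.

## 1. Introduction

Maps of spatial events are drawn mainly to locate hotspots, and often on regions cut by rivers and coastlines. A density estimator for such data has to cope with a complicated domain and with a density that varies over many orders of magnitude.

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f_0$ on $\Omega\subseteq\mathbb R^2$. Penalized likelihood estimation goes back to Good and Gaskins (1971). Silverman (1982) applied the penalty to the log-density, and Gu and Qiu (1993) and Huang and Su (2021) developed the asymptotic theory. For irregular domains, Ferraccioli et al. (2021) combined a Laplacian penalty with finite elements. Das et al. (2024) combined a thin-plate penalty with bivariate penalized splines over triangulations (BPST), obtained $L_2$ rates, and applied the method to vehicle thefts in Portland.

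The guarantees in the last two papers assume that $\log f_0$ is bounded. Their constants depend on this bound and on the shape of $\Omega$, so they give no control as a hotspot sharpens or a passage narrows. Recent results for other methods have similar limitations. The projected version of the diffusion estimator of Botev et al. (2010) is known to be consistent for continuous densities on piecewise smooth domains, with rates under further smoothness (Nakagawa et al., 2026). Local polynomials are minimax at a fixed point of a complicated domain, for locally bounded Hölder densities and with constants that depend on the local geometry (Bertin et al., 2025; Bertin and Klutchnikoff, 2026).

This article shows that one convex criterion with one tuning parameter handles both difficulties. We lower the order of the penalty in Das et al. (2024) from two to one. Their theory excludes this choice, because it needs the order to exceed half the dimension. Nevertheless the resulting estimator $\hat f$ is well defined, and for **every** connected open set $\Omega$, **every** density $f_0$ and every $n$,

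$$
\mathrm E\|\hat f-f_0\|_1\le \inf_p\Big\{2\|f_0-p\|_1+\lambda\mathcal K(p)+\frac{14\,\mathcal T(p)}{\sqrt n}\Big\}+\frac{15}{\sqrt{n\lambda}} .
$$

Here $\lambda$ is the penalty parameter and $p$ ranges over comparison densities. In the basic case, $\mathcal K(p)$ is $\int|\Delta\log p|$ and $\mathcal T(p)$ is $\int|\nabla\sqrt p|$, each with a boundary term. The resulting rate $n^{-1/3}$ is the classical one for two derivatives in the plane (Stone, 1982). It is attained here over classes that are neither uniformly bounded nor totally bounded in $L_1$. We also prove matching lower bounds, a converse, and adaptation to the unknown class.

Several ingredients have precedents. Bialek et al. (1996) used the same penalty on the line, and Periwal (1997) proposed geometrically invariant versions, without risk bounds. Koenker and Mizera (2007) used the total variation of $\nabla\log f$, a relative of $\mathcal K$, as a penalty. Eggermont and LaRiccia (1999) obtained univariate $L_1$ rates by comparing a penalized likelihood estimator with a kernel estimator. Our proof uses the $L_1$ contraction principle of Brezis and Strauss (1973), and exponential integrability in the spirit of Brezis and Merle (1991), obtained by the level-set method of Talenti (1976). The step that frees the constants from $\Omega$ and $f_0$ is a partition into pieces satisfying a weighted isoperimetric inequality with an absolute constant. Related decompositions are known for graphs (Kannan et al., 2004) and for unweighted planar domains (Friedrich, 2018).

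Section 2 defines the estimator and Section 3 states its properties. Section 4 treats the choice of $\lambda$, Section 5 compares the estimator with BPST and kernel methods, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Density Estimation via a First-Order Penalty

### 2.1 Penalized likelihood density estimator

Let $\Omega\subseteq\mathbb R^2$ be open and connected. Unless indicated otherwise, integrals are over $\Omega$. Fix a baseline density $b$ and write a candidate density as $be^g$. When $\Omega$ has finite area, the default baseline is uniform. Put

$$
\mathcal D=\{u\in H^1_{\rm loc}(\Omega):\nabla u\in L_2(\Omega)\},\qquad \mathcal E(u,\phi)=\int\nabla u\cdot\nabla\phi,\qquad \mathcal E(u)=\mathcal E(u,u).
$$

Silverman's criterion with a first-order penalty is

$$
\mathcal L(g)=-\frac1n\sum_{i=1}^n g(X_i)+\int be^g+\frac\lambda2\mathcal E(g). \tag{2.1}
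$$

Its infimum over smooth functions is $-\infty$, since points in the plane have zero capacity. The divergence can be removed by subtracting a fixed singular function.

Let $\eta_{y,\rho}$ be the uniform density on the disc $B(y,\rho)$, and let

$$
s_{y,\rho}(x)=\frac1{2\pi}\Big\{\log\frac{\rho}{|x-y|}-\frac12+\frac{|x-y|^2}{2\rho^2}\Big\}\mathbf 1\{|x-y|<\rho\}.
$$

This function is nonnegative and satisfies $-\Delta s_{y,\rho}=\delta_y-\eta_{y,\rho}$. Equivalently,

$$
\varphi(y)=\int\eta_{y,\rho}\,\varphi-\int s_{y,\rho}\,\Delta\varphi,\qquad \varphi\in W^{2,3/2}_{\rm loc}. \tag{2.2}
$$

The observations are almost surely distinct. Choose $\rho$ so that the closed discs of radius $\rho$ about them are disjoint and lie in $\Omega$, and set

$$
s=\frac1{n\lambda}\sum_i s_{X_i,\rho},\qquad \eta=\frac1n\sum_i\eta_{X_i,\rho}.
$$

Substituting $g=s+u$ in (2.1) and discarding the infinite terms that do not involve $u$ leaves

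$$
\mathcal L^*(u)=-\int\eta u+\int be^{s+u}+\frac\lambda2\mathcal E(u). \tag{2.3}
$$

We **define** $\hat g=s+\hat u$ and $\hat f=be^{\hat g}$, where $\hat u$ minimizes $\mathcal L^*$ over $\mathcal D$.

Write $k=4\pi n\lambda$, and let $P_n$ be the empirical measure. Near $X_i$ the function $e^s$ is of order $|x-X_i|^{-2/k}$, which is integrable when $k>1$. The Euler–Lagrange equation is the Liouville equation

$$
-\lambda\Delta\hat g+be^{\hat g}=P_n,
$$

with no flux across $\partial\Omega$. For constant $b$, it says that the metric $\hat f\,|dx|^2$ has constant negative curvature and a cone point at each observation. Such metrics, and the threshold corresponding to $k=1$, are classical (Vázquez, 1983; Troyanov, 1991).

Heuristically, linearizing the equation gives the local bandwidth $(\lambda/f_0)^{1/2}$. This is the square-root law of Abramson (1982); compare Silverman (1984). The parameter $k$ thus plays the role of a number of nearest neighbors.

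### 2.2 Estimation via splines over triangulations

By a *polygon* we mean a bounded polygonal Lipschitz domain, possibly with holes. For a triangulation $\triangle$, let $|\triangle|$ be its longest edge length. Call $\triangle$ $\beta$-quasi-uniform if each triangle contains a disc of radius $|\triangle|/\beta$. Let $\mathcal S^r_m(\triangle)$ be the space of $C^r$ piecewise polynomials of degree $m$, where either $r=0$ and $m\ge1$, or $m\ge3r+2$.

On this space (2.1) is a smooth, strictly convex, finite-dimensional criterion, and no subtraction is needed. Denote its minimizer by $\hat g_\triangle$ and put $\hat f_\triangle=be^{\hat g_\triangle}$. This is the BPST estimator with a penalty of order one.

We use one fact about these spaces (Lai and Schumaker, 1998, 2007). There is a linear quasi-interpolant $\mathcal Q$ into $\mathcal S^r_m(\triangle)$ such that, for $\varphi\in W^{2,\infty}(\mathbb R^2)$ and each triangle $\tau$,

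$$
\|D^i(\varphi-\mathcal Q\varphi)\|_{\infty,\tau}\le C|\triangle|^{2-i}\|D^2\varphi\|_{\infty,\tau^*},\qquad i=0,1,2. \tag{2.4}
$$

Here $\tau^*$ is the $C|\triangle|$-neighborhood of $\tau$, and $C$ is uniform over $\beta$-quasi-uniform triangulations.

## 3. Theoretical Results

We first introduce two functionals. Let $\mathcal P$ be the set of densities $p=be^g$ with $g\in\mathcal D$. The *total curvature* of $p$ is

$$
\mathcal K(p)=\sup\{\mathcal E(g,\phi):\phi\in\mathcal D,\ |\phi|\le1\}.
$$

For $w\in L_2(\Omega)$, let $V(w)$ be the infimum of $\liminf_l\int|\nabla w_l|$ over sequences of Lipschitz functions $w_l$, compactly supported in $\Omega$, that converge to $w$ in $L_2$. The *weighted perimeter* of $p$ is $\mathcal T(p)=V(\sqrt p)$.

On a polygon with constant $b$ and $g\in C^2(\overline\Omega)$, Green's formula and a cutoff at the boundary give

$$
\mathcal K(p)\le\int|\Delta\log p|+\int_{\partial\Omega}|\partial_{\mathbf n}\log p|,\qquad
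\mathcal T(p)\le\int|\nabla\sqrt p|+\int_{\partial\Omega}\sqrt p. \tag{3.1}
$$

The second bound needs only that $\sqrt p$ be Lipschitz. Define

$$
\mathcal F(K,T)=\text{the }L_1\text{ closure of }\{p\in\mathcal P:\mathcal K(p)\le K,\ \mathcal T(p)\le T\}.
$$

The following assumptions are in force throughout.

**Assumption 1.** The observations are independent with a common density $f_0$ on $\Omega$.

**Assumption 2.** The set $\Omega$ is open and connected, and $b$ is a positive $C^1$ probability density on it.

**Assumption 3.** The parameter $k=4\pi n\lambda$ exceeds one.

### 3.1 Existence and approximation of the estimator

**Theorem 1.**

(i) *The criterion (2.3) has a unique minimizer. The function $\hat f$ is a probability density, does not depend on $\rho$, and depends measurably on the data.*

(ii) *Replacing $j$ observations changes $\hat f$ by at most $2j/n$ in $L_1$.*

(iii) *If the data and the baseline are transported by a conformal bijection $\Omega\to\Omega'$, then $\hat f$ is transported by the same map.*

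**Theorem 2.** *Let $\Omega$ be a polygon and $b$ constant. Fix the data, $\lambda$, $m$, $r$ and $\beta$. Then $\|\hat f_\triangle-\hat f\|_1\to0$ as $|\triangle|\to0$ through $\beta$-quasi-uniform triangulations.*

Thus refining the mesh does not drive the fit toward point masses, and the limit is the same for all degrees. By bounded convergence, the risk of $\hat f_\triangle$ tends to that of $\hat f$.

### 3.2 Convergence rates of the estimator

The next theorem is the main result. For $p\in\mathcal P$ put

$$
\mathcal R_n(p)=\inf_{A\subseteq\Omega}\Big\{\frac{14\,V(\sqrt p\,\mathbf 1_A)}{\sqrt n}+7\int_{\Omega\setminus A}p\Big\}\le\frac{14\,\mathcal T(p)}{\sqrt n}.
$$

The infimum over measurable sets $A$ keeps the bound informative on domains of infinite perimeter.

**Theorem 3.** *Under Assumptions 1–3,*

$$
\mathrm E\|\hat f-f_0\|_1\le\inf_{p\in\mathcal P}\big\{2\|f_0-p\|_1+\lambda\mathcal K(p)+\mathcal R_n(p)\big\}+\frac{15}{\sqrt{n\lambda}}. \tag{3.2}
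$$

*Moreover, $\|\hat f-f_0\|_1$ deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$.*

**Corollary 1.**

(i) *If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $\|\hat f-f_0\|_1\to0$ almost surely, for every $\Omega$ and every $f_0$.*

(ii) *If $0<K\le n$ and $\lambda=4(K^2n)^{-1/3}$, then*

$$
\sup_{f_0\in\mathcal F(K,T)}\mathrm E\|\hat f-f_0\|_1\le12\Big(\frac Kn\Big)^{1/3}+\frac{14\,T}{\sqrt n}. \tag{3.3}
$$

Neither term of (3.3) can be improved. Let $\mathcal M_n(\Omega,K,T)$ be the minimax $L_1$ risk over $\mathcal F(K,T)$, with the uniform baseline.

**Theorem 4.** *There are absolute constants $c,C_0>0$ such that the following holds whenever $K,T\ge C_0$ and $K\le T^{3/2}n^{1/4}$.*

(i) *For every domain with finite area and $V(1)<\infty$, in particular every polygon,*
$$\mathcal M_n(\Omega,K,T)\ge c\min\{1,(K/n)^{1/3}\}.$$

(ii) *For some simply connected polygon, depending on $(K,T,n)$,*
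$$\mathcal M_n(\Omega,K,T)\ge c\min\{1,(K/n)^{1/3}+T/\sqrt n\}.$$

Hence, on each domain in (i), $\hat f$ is minimax up to an absolute factor as soon as $n\ge\max(T^6/K^2,K^4/T^6)$. Neither the factor nor this threshold involves $\Omega$.

The next result sharpens the constant for a fixed density. It also shows that, with $\lambda_n\asymp n^{-1/3}$, finite curvature inside $\Omega$ is necessary for the rate $n^{-1/3}$.

**Theorem 5.** *Let $\lambda_n\to0$ and $k_n=4\pi n\lambda_n\to\infty$.*

(i) *If $f_0\in\mathcal P$ and $\mathcal T(f_0)<\infty$, then*
$$\mathrm E\|\hat f-f_0\|_1\le\lambda_n\mathcal K(f_0)+\{1+o(1)\}k_n^{-1/2}.$$

(ii) *Let $f_0$ be any density. Suppose that $\sqrt n\lambda_n\to\infty$ and $L=\liminf\lambda_n^{-1}\mathrm E\|\hat f-f_0\|_1<\infty$. Then $\log(f_0/b)$ is locally integrable, and its distributional Laplacian is a measure on $\Omega$ of total variation at most $L$.*

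We illustrate (3.3) in three cases, each on a polygon with the uniform baseline.

**Case 1: a smooth density on a complicated domain.** Let $\Omega$ have unit area and perimeter $|\partial\Omega|$. Suppose that $\log f_0\in C^2(\overline\Omega)$ and that $\sqrt{f_0}$, $|\nabla\log f_0|$ and $|\Delta\log f_0|$ are at most $L$. By (3.1), we may take $K=T=L(1+|\partial\Omega|)$. Angles, widths of passages, and the numbers of vertices and holes do not enter.

**Case 2: a hotspot, pole or zero.** Let

$$
f_0(x)\propto e^{g_1(x)}(\sigma^2+|x-x_0|^2)^{-\gamma/2},\qquad \|g_1\|_{C^2}\le L,\quad x_0\in\Omega,\quad 0<\sigma\le1,\quad\gamma\ne2 .
$$

In the first bound of (3.1), the second factor contributes at most $2\pi|\gamma|$ from the interior and $\pi|\gamma|$ from each edge. Before normalization, the integrals in the second bound are $O(\max\{1,\sigma^{1-\gamma/2}\})$, which is the order of the square root of the normalizing constant. So $K$ and $T$ can be chosen independently of $x_0$ and $\sigma$. For $\gamma<2$, closure allows $\sigma=0$.

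**Case 3: many hotspots.** By Lemma 5, any mixture of $M$ members of $\mathcal F(K,T)$ lies in $\mathcal F(MK,\sqrt M\,T)$. Thus (3.3) holds with $n$ replaced by $n/M$, whatever the weights, locations and widths of the components.

## 4. Penalty parameter selection

Minimizing the bound in Theorem 5(i) gives the rule

$$
k=\{2\pi n/\mathcal K(f_0)\}^{2/3},\qquad\text{for which}\qquad \limsup_n n^{1/3}\mathrm E\|\hat f-f_0\|_1\le\tfrac32\{\mathcal K(f_0)/2\pi\}^{1/3}
$$

when $0<\mathcal K(f_0)<\infty$. The rule does not depend on the unit of length.

When the curvature is unknown, we use the minimum distance method of Devroye and Lugosi (2001). Let $n\ge2$.

1. From the first $n_1=\lceil n/2\rceil$ observations, compute the estimates $\hat f_j$ with $\lambda=2^{-j}$, $0\le j\le\log_2n_1$.
2. Let $\mathcal A$ consist of the sets $\{\hat f_i>\hat f_j\}$, and let $P^\circ$ be the empirical measure of the remaining observations.
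3. Return the estimate $\check f$ among the $\hat f_j$ that minimizes $\max_{A\in\mathcal A}|\int_A\hat f_j-P^\circ(A)|$.

**Corollary 2.** *There is an absolute constant $C$ such that, for all $K\ge1$ and all $T$,*
$$\sup_{f_0\in\mathcal F(K,T)}\mathrm E\|\check f-f_0\|_1\le C\{(K/n)^{1/3}+T/\sqrt n\}.$$

## 5. Comparison with second-order penalties and kernels

Fix $\beta$, $r\ge1$, $m\ge3r+2$ and a bounded probability density $\kappa$ on $\mathbb R^2$. Let $\mathcal C_n$ consist of the following estimates.

- The BPST estimates $e^{\tilde g}$ of Das et al. (2024), for all $\lambda>0$ and all $\beta$-quasi-uniform $\triangle$. Here $\tilde g$ minimizes $-\int g\,dP_n+\int e^g+\lambda\mathcal E_2(g)$ over $\mathcal S^r_m(\triangle)$, with $\mathcal E_2(g)=\int|D^2g|^2$.
- The kernel estimates $(n|\det H|)^{-1}\sum_i\kappa\{H^{-1}(x-X_i)\}$, for all invertible matrices $H$.

**Theorem 6.** *Let $\Omega=(-1,1)^2$ and $f_0(x)\propto|x|^{-\gamma}$ with $1\le\gamma<2$. There is $c>0$ such that, almost surely for all large $n$,*

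$$
\inf_{\tilde f\in\mathcal C_n}\|\tilde f-f_0\|_1\ge c\,n^{-10(2-\gamma)} .
$$

The exponent is not optimized, but it tends to zero as $\gamma\uparrow2$. The infimum allows the mesh, penalty or bandwidth to be chosen with knowledge of $f_0$. At the same density, Case 2 and Corollary 2 give $\mathrm E\|\check f-f_0\|_1=O(n^{-1/3})$.

## 6. Conclusions and discussions

With a first-order penalty, the risk of penalized likelihood in the plane is controlled by a total curvature and a weighted perimeter. No bound on the density and no regularity of the boundary is needed.

The method has limitations. The estimate has an integrable spike at each observation, so it is suited to probabilities of regions and not to sup-norm or gradient estimation. The bounds do not improve with smoothness beyond two derivatives, where splines of high degree can do better for bounded log-densities. Theorem 2 gives no rate in $|\triangle|$, and Theorem 6 does not cover graded meshes or variable bandwidths. A version of (3.2) that is uniform over a family of meshes, and a numerical study, are natural next steps.

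## A. Appendix

### A.1 Technical lemmas

We use the following standard facts in the plane:

- Poincaré's inequality on relatively compact Lipschitz subdomains;
- Trudinger's inequality, by which exponentials of a bounded subset of $H^1$ are bounded in every $L_t$, $t<\infty$, on a bounded Lipschitz domain;
- interior $W^{2,t}$ estimates for $\Delta$, and the locally compact embedding of $W^{2,3/2}$ in the continuous functions;
- the locally compact embedding of $BV$ in $L_1$;
- the Sobolev inequality $\int|\nabla w|\ge2\sqrt\pi\|w\|_2$ for compactly supported $w$.

Let $\mathcal D_\infty$ consist of the bounded members of $\mathcal D$. For a linear functional $\ell$ on $\mathcal D_\infty$ put $\|\ell\|=\sup_{|\phi|\le1}\ell(\phi)$. Integrable functions act as such functionals by integration. For a measure, $\|\cdot\|$ is the total variation norm.

Let $\mathcal G$ be the linear space of functions
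$$g=u+\lambda^{-1}\sum_ia_is_{y_i,\rho},$$
with $u\in\mathcal D$, finitely many distinct $y_i\in\Omega$, real $a_i$, and $\rho$ small. Define

$$
\alpha_g=\sum_ia_i\delta_{y_i},\qquad \ell_g(\phi)=\lambda\mathcal E(u,\phi)-\sum_ia_i\int\eta_{y_i,\rho}\,\phi .
$$

For $\rho'<\rho$, the function $s_{y,\rho}-s_{y,\rho'}$ lies in $W^{2,\infty}$, has compact support, and has Laplacian $\eta_{y,\rho}-\eta_{y,\rho'}$. Hence $\alpha_g$ and $\ell_g$ are independent of $\rho$ and linear in $g$. They are the atomic and the remaining part of $-\lambda\Delta g$. Indeed, if $\phi\in\mathcal D_\infty$ is constant near each $y_i$, taking $\rho$ small gives

$$
\lambda\int\nabla g\cdot\nabla\phi=\int\phi\,d\alpha_g+\ell_g(\phi). \tag{A.1}
$$

**Lemma 1 (Contraction).** *Let $g_1,g_2\in\mathcal G$, and suppose that $f_i=be^{g_i}$ are integrable. Then*
$$\|f_1-f_2\|_1\le\|\alpha_{g_1}-\alpha_{g_2}\|+\|(\ell_{g_1}+f_1)-(\ell_{g_2}+f_2)\|.$$

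*Proof.* Write $z=g_1-g_2=u+\lambda^{-1}\sum a_is_{y_i,\rho}$ and $\ell=\ell_z+f_1-f_2$. For $\phi=\max\{-1,\min(1,u/\epsilon)\}$ we have $\mathcal E(u,\phi)\ge0$, so

$$
\int(f_1-f_2)\phi=\ell(\phi)-\lambda\mathcal E(u,\phi)+\sum_ia_i\int\eta_{y_i,\rho}\phi\le\|\ell\|+\|\alpha_z\| .
$$

Outside the discs, $u=z$ has the sign of $f_1-f_2$. Let $\epsilon\to0$ and then $\rho\to0$. ∎

For Lemmas 2–4, fix $p\in\mathcal P$ and write $d\nu=p\,dx$. Note that $p>0$ almost everywhere and that $p$ is locally in every $L_t$, $t<\infty$.

By Poincaré's inequality, $\mathcal H=\mathcal D\cap L_2(\nu)$ is a Hilbert space under
$$\langle u,\phi\rangle=\lambda\mathcal E(u,\phi)+\int u\phi\,d\nu,$$
and it embeds continuously in $H^1_{\rm loc}$. It contains $\mathcal D_\infty$. For $h\in L_2(\nu)$ define $Rh\in\mathcal H$ by $\langle Rh,\phi\rangle=\int h\phi\,d\nu$. Then $R$ is self-adjoint on $L_2(\nu)$, and $\ell_{Rh}=p(h-Rh)$.

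**Lemma 2 (Green's function).** *For each $y\in\Omega$ there is $G_y\in\mathcal G\cap L_2(\nu)$ with $\alpha_{G_y}=\delta_y$ and $\ell_{G_y}=-pG_y$, such that:*

(i) *$G_y\ge0$ and $\int G_y\,d\nu=1$;*

(ii) *for $t,\delta>0$, the function $\phi=\min\{1,(G_y-t)_+/\delta\}$ lies in $\mathcal D$ and satisfies $\mathcal E(\phi)\le1/(\lambda\delta)$;*

(iii) *$Rh(y)=\int G_yh\,d\nu$, and $G_y(x)$ is jointly measurable and symmetric almost everywhere.*

*Proof.* Abbreviate $s_{y,\rho}$ and $\eta_{y,\rho}$ to $s_y$ and $\eta_y$. Put $G_y=u_y+s_y/\lambda$, where $u_y\in\mathcal H$ solves
$$\langle u_y,\phi\rangle=\int\eta_y\phi-\lambda^{-1}\int s_y\phi\,d\nu,\qquad\phi\in\mathcal H.$$
This gives the stated $\alpha_{G_y}$ and $\ell_{G_y}$.

If $h\in L_2(\nu)$, then $ph$ is locally in $L_{3/2}$ by Hölder's inequality. So $u_y$ and $Rh$ lie in $W^{2,3/2}_{\rm loc}$ and are continuous. In particular $G_y(x)\to\infty$ as $x\to y$. For a bounded continuous function $\Theta$ with finitely many linear pieces, (A.1) therefore gives

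$$
\lambda\int\Theta'(G_y)|\nabla G_y|^2+\int G_y\Theta(G_y)\,d\nu=\Theta(+\infty).
$$

The choice $\Theta(z)=\max\{-1,\min(z,0)\}$ shows that $G_y\ge0$, and $\Theta=1$ completes (i). The choice $\Theta(z)=\min\{1,(z-t)_+/\delta\}$ gives (ii).

Next, $\int u_yh\,d\nu=\langle u_y,Rh\rangle$. Hence, by (2.2),

$$
\int G_yh\,d\nu=\int\eta_yRh+\lambda^{-1}\int s_y(h-Rh)\,d\nu=\int\eta_yRh-\int s_y\Delta Rh=Rh(y).
$$

The $\nu$-average of $G_y$ over $B(x,\epsilon)\cap\Omega$ is thus separately continuous in $x$ and $y$, and it converges to $G_y(x)$ for $x\ne y$. This proves joint measurability. Symmetry follows because $R$ is self-adjoint. ∎

The functional $V$ is lower semicontinuous on $L_2$. It dominates both $2\sqrt\pi\|w\|_2$ and the total variation on $\mathbb R^2$ of $w$ extended by zero. For $\phi\in\mathcal D$ with $0\le\phi\le1$,

$$
V(w\phi)+V\{w(1-\phi)\}\le V(w)+2\int|w||\nabla\phi| . \tag{A.2}
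$$

To see this, apply the product rule to $w_l\phi$ and $w_l(1-\phi)$, where $w_l$ approximates $w$. These are compactly supported $H^1$ functions, so by mollification $V$ is at most the integral of the modulus of their gradients. Then let $l\to\infty$, using $\nabla\phi\in L_2$.

Write $\Pi(F)=V(\sqrt p\,\mathbf 1_F)$.

**Lemma 3 (Isoperimetric partition).** *Suppose that $\Pi(A)<\infty$. Up to a null set, $A$ has a countable partition into sets $U_j$ with masses $\nu_j=\nu(U_j)>0$ and $\Pi(U_j)<\infty$, such that $\sum_j\sqrt{\nu_j}\le\Pi(A)$ and*

$$
\Pi(F)+\Pi(U_j\setminus F)-\Pi(U_j)\ge\sqrt{2\nu(F)}\qquad\text{whenever }F\subseteq U_j,\ \nu(F)\le\nu_j/2. \tag{A.3}
$$

*Proof.* Put $J(F)=\Pi(F)-\frac52\sqrt{\nu(F)}$. Since $2\sqrt\pi>7/2$,
$$J(F)\ge\sqrt{\nu(F)},\qquad J(F)\ge\tfrac27\Pi(F).$$
We minimize $\sum_jJ(U_j)$ over countable partitions of $A$, allowing empty pieces. Take a minimizing sequence $(U_j^l)_j$ with values at most $\Pi(A)$, each ordered by decreasing mass. Then $\nu(U^l_j)\le\Pi(A)^2/j^2$ and $\Pi(U^l_j)\le\frac72\Pi(A)$.

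By $BV$ compactness and a diagonal argument, along a subsequence $\sqrt p\,\mathbf 1_{U_j^l}$ converges almost everywhere for each $j$. The limit has the form $\sqrt p\,\mathbf 1_{U_j}$, and the convergence also holds in $L_2$ by domination. The $U_j$ are disjoint. Their masses add up to $\nu(A)$, because of the summable bound on $\nu(U_j^l)$. Lower semicontinuity and Fatou's lemma show that $(U_j)$ is a minimizer. In particular $\sum\sqrt{\nu_j}\le\Pi(A)$. Discard the null pieces.

Splitting $U_j$ into $F$ and $U_j\setminus F$ cannot lower the sum. So the left side of (A.3) is at least

$$
\tfrac52\Big\{\sqrt{\nu(F)}+\sqrt{\nu_j-\nu(F)}-\sqrt{\nu_j}\Big\}\ge\tfrac52(2-\sqrt2)\sqrt{\nu(F)}\ge\sqrt{2\nu(F)}. \qquad ∎
$$

Let $\psi(t)=e^t-1-t$.

**Lemma 4 (Exponential moment).** *For the partition of Lemma 3, put $\theta_j=\max\{2/(n\nu_j),4/(n\lambda)\}$. If $\theta_j\le1/2$, then for every $y\in\Omega$,*

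$$
n\int_{U_j}\psi(G_y/n)\,d\nu\le2\theta_j\int_{U_j}G_y\,d\nu .
$$

*Proof.* Let $F_t=U_j\cap\{G_y>t\}$, $\mu(t)=\nu(F_t)$, $\theta=\theta_j$ and $t_0=n\theta$. By Lemma 2(i), $\mu(t)\le1/t\le\nu_j/2$ for $t\ge t_0$.

Apply (A.2) with $w=\sqrt p\,\mathbf 1_{U_j}$ and the function $\phi$ of Lemma 2(ii). The Cauchy–Schwarz inequality gives

$$
\int w|\nabla\phi|\le\Big\{\frac{\mu(t)-\mu(t+\delta)}{\lambda\delta}\Big\}^{1/2}.
$$

As $\delta\to0$, $w\phi\to\sqrt p\,\mathbf 1_{F_t}$ in $L_2$. By lower semicontinuity and (A.3),
$$\sqrt{2\mu(t)}\le2\sqrt{-\mu'(t)/\lambda}$$
for almost every $t\ge t_0$. That is, $-\mu'\ge\lambda\mu/2$. Since $\mu$ is nonincreasing and $\lambda t_0\ge4$, it follows that

$$
\mu\{t_0(1+\xi/2)\}\le\mu(t_0)e^{-\xi},\qquad\xi\ge0 .
$$

Therefore $\int_{F_{t_0}}\psi(G_y/n)\,d\nu\le\mu(t_0)I$, where

$$
I=\int_0^\infty\psi\{\theta(1+\xi/2)\}e^{-\xi}d\xi=\frac{e^\theta}{1-\theta/2}-1-\frac{3\theta}2\le2\theta^2 .
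$$

The last bound holds because $I/\theta^2$ increases with $\theta$ and is below $1.8$ at $\theta=1/2$.

By Markov's inequality, $\mu(t_0)\le t_0^{-1}\int_{F_{t_0}}G_y\,d\nu$. On $U_j\setminus F_{t_0}$, convexity gives $\psi(G_y/n)\le\psi(\theta)G_y/t_0\le IG_y/t_0$. Add the two parts and use $nI/t_0\le2\theta$. ∎

**Lemma 5 (Mixtures).** *If $f_j\in\mathcal F(K_j,T_j)$ for $j\le M$, and the weights $\pi_j>0$ sum to one, then $\sum\pi_jf_j\in\mathcal F(\sum K_j,\sum\sqrt{\pi_j}\,T_j)$.*

*Proof.* By closure, it suffices to treat $f_j=be^{g_j}\in\mathcal P$ with $\mathcal K(f_j)\le K_j$ and $\mathcal T(f_j)\le T_j$. Put $g=\log\sum\pi_je^{g_j}$ and $\vartheta_j=\pi_je^{g_j-g}\in\mathcal D_\infty$. Then $\nabla g=\sum\vartheta_j\nabla g_j$, and
$$\sum_j\nabla\vartheta_j\cdot\nabla g_j=\sum_j\vartheta_j|\nabla g_j-\nabla g|^2\ge0.$$
Since constants have no energy, $\mathcal K(be^g)=2\sup_{0\le\phi\le1}\mathcal E(g,\phi)$. For such $\phi$,
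$$\mathcal E(g,\phi)\le\sum_j\mathcal E(g_j,\vartheta_j\phi)\le\sum_jK_j/2.$$
For $\mathcal T$, apply $|\nabla(\sum\pi_jw_j^2)^{1/2}|\le\sum\sqrt{\pi_j}|\nabla w_j|$ to approximants $w_j$ of $\sqrt{f_j}$. ∎

**Lemma 6 (Hypercubes).** *Let $p_0$ be a density. Let $\chi_1,\dots,\chi_M$ be bounded by one in absolute value and vanish outside disjoint sets $D_j$. Suppose that under $p_0$ each $\chi_j$ has a symmetric distribution with variance $\omega$. Let $0<\delta\le1$ and $n\delta^2\omega\le1/2$. Then the minimax $L_1$ risk over*
$$p_\zeta\propto p_0\exp\Big(\delta\sum_j\zeta_j\chi_j\Big),\qquad\zeta\in\{-1,1\}^M,$$
*is at least $cM\delta\omega$, with $c$ absolute.*

*Proof.* By symmetry, the normalizing constant $Z\in[1,2]$ does not depend on $\zeta$. So the restriction of $p_\zeta$ to $D_j$ depends only on $\zeta_j$. If $\zeta$ and $\zeta'$ differ only in coordinate $j$, then

$$
\int_{D_j}|p_\zeta-p_{\zeta'}|=\frac2Z\int|\sinh(\delta\chi_j)|\,p_0\ge\delta\omega,\qquad
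\int(\sqrt{p_\zeta}-\sqrt{p_{\zeta'}})^2\le2\delta^2\omega .
$$

The $n$-fold products thus have Hellinger affinity at least $(1-\delta^2\omega)^n\ge1/2$. Hence the two error probabilities of any test between them sum to at least $1/8$. Assouad's argument (Tsybakov, 2009, Section 2.7.2) adds the resulting losses over the sets $D_j$. ∎

### A.2 Proof of Theorems 1 and 2

**Proof of Theorem 1.** (i) We have $\mathcal L^*(0)<\infty$ because $k>1$. Also $be^s\ge c\eta$ for some $c>0$. With $a=\int\eta u$, Jensen's inequality gives

$$
\mathcal L^*(u)\ge-a+ce^a+\tfrac\lambda2\mathcal E(u). \tag{A.4}
$$

Along a minimizing sequence, $a$ and $\mathcal E(u)$ are therefore bounded. A subsequence converges weakly in $H^1_{\rm loc}$ and almost everywhere. By Fatou's lemma and weak lower semicontinuity, the limit is a minimizer. Differentiating in directions $\phi\in\mathcal D_\infty$ gives

$$
\alpha_{\hat g}=P_n,\qquad\ell_{\hat g}+\hat f=0. \tag{A.5}
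$$

The choice $\phi=1$ shows that $\int\hat f=1$. By Lemma 1, (A.5) has only one solution, which proves uniqueness and independence of $\rho$.

For measurability, let a sequence of samples converge to a sample of distinct points, and keep $\rho$ fixed. The bound (A.4) holds uniformly, and $\mathcal L^*(u)$ converges for each $u$ by Hölder's and Trudinger's inequalities. The preceding compactness argument shows that every subsequence of the minimizers has a further subsequence converging almost everywhere to the minimizer for the limiting sample. By Scheffé's lemma, $\hat f\in L_1$ is continuous in the data.

(ii) Apply Lemma 1 to (A.5).

(iii) Let $\Phi$ be the map, $\hat g'$ the solution on $\Omega'$, and $g=\hat g'\circ\Phi$. The Dirichlet integral is conformally invariant, and $\log|\Phi(x)-\Phi(X_i)|-\log|x-X_i|$ is smooth near $X_i$. So $g\in\mathcal G$ and $\alpha_g=P_n$.

By (A.1) and a change of variables, $\ell_g+be^g$ annihilates every $\phi\in\mathcal D_\infty$ that vanishes near the data. Multiplication by logarithmic cutoffs approximates any $\phi\in\mathcal D_\infty$ by such functions, boundedly almost everywhere and in energy. Hence $g$ satisfies (A.5), and $g=\hat g$. ∎

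**Proof of Theorem 2.** In this proof, constants may depend on everything except $\triangle$. Let $h=|\triangle|<\rho$, and let $d(x)$ be the distance from $x$ to the data. Let $s_h,\eta_h$ be defined as $s,\eta$, with radius $h$. Put $\sigma_h=s-s_h$ and $w_h=\mathcal Q\sigma_h$.

We have $0\le\sigma_h\le s$, $-\lambda\Delta\sigma_h=\eta_h-\eta$ and $|D^2\sigma_h|\le C(d+h)^{-2}$. By (2.4),

$$
|w_h-\sigma_h|\le Ch^2(d+h)^{-2},\qquad|\nabla(w_h-\sigma_h)|\le Ch(d+h)^{-2}.
$$

Thus $-C\le w_h\le s+C$ and $w_h\to s$ almost everywhere. Moreover $\nabla(w_h-\sigma_h)$ is bounded in $L_2$ and tends to zero in $L_1$.

For a spline $\phi$ put

$$
e_h(\phi)=\int\phi\,dP_n-\int\eta_h\phi-\lambda\mathcal E(w_h-\sigma_h,\phi).
$$

The difference of the first two terms is at most $h\|\nabla\phi\|_\infty$ in absolute value, and $h\|\nabla\phi\|_\infty\le C\mathcal E(\phi)^{1/2}$ by quasi-uniformity. Therefore

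$$
|e_h(\phi)|\le C\mathcal E(\phi)^{1/2},\qquad|e_h(\phi)|\le o(1)\|\nabla\phi\|_\infty. \tag{A.6}
$$

Up to a term independent of the spline $z$,

$$
\mathcal L(w_h+z)=-\int\eta z+\int be^{w_h+z}+\frac\lambda2\mathcal E(z)-e_h(z).
$$

The right side is bounded at $z=0$. As in (A.4), it is coercive uniformly in $h$. So its minimizer $z_h=\hat g_\triangle-w_h$ is bounded in $H^1(\Omega)$. Along a subsequence, $z_h\to z$ weakly and almost everywhere.

The functions $e^{w_h}$ are bounded in $L_t$ for $1<t<k$, and $e^{z_h}$ is bounded in every $L_t$. Hence $\hat f_\triangle\to be^{s+z}$ in $L_t$ for some $t>1$.

Test the stationarity equation for $z_h$ with $\mathcal Q\varphi$, where $\varphi\in C_c^\infty(\mathbb R^2)$. By (2.4) and (A.6), the limit is

$$
\lambda\mathcal E(z,\varphi)+\int be^{s+z}\varphi=\int\eta\varphi .
$$

By density this extends to $H^1(\Omega)\supseteq\mathcal D_\infty$. So $s+z$ satisfies (A.5) and equals $\hat g$. The limit does not depend on the subsequence. ∎

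### A.3 Proof of Theorem 3 and Corollaries 1 and 2

**Proof of Theorem 3.** The loss is at most 2, so we may assume that $n\lambda\ge8$. Fix $p=be^g\in\mathcal P$ and a set $A$ with $\Pi(A)<\infty$, and take the partition of Lemma 3.

Call $j$ *good* if $\nu_j\ge4/n$. Then $\theta_j\le1/2$. Let $W$ be the union of the good pieces and $W^c=\Omega\setminus W$. We have

$$
\nu(W^c)\le\nu(\Omega\setminus A)+2\sum_{j\text{ not good}}\sqrt{\nu_j/n}. \tag{A.7}
$$

*Step 1: comparison with a linear statistic.* Construct independent pairs $(X_i,Y_i)$ with $Y_i\sim p$ and $\Pr(X_i\ne Y_i)=\|f_0-p\|_1/2$. The empirical measure $P_n'$ of the $Y_i$ satisfies $\mathrm E\|P_n-P_n'\|\le\|f_0-p\|_1$. Define

$$
v=\frac1n\sum_i\mathbf 1_W(Y_i)\,G_{Y_i}-R\mathbf 1_W\in\mathcal G .
$$

Then $\alpha_v$ is the restriction of $P_n'$ to $W$, and $\ell_v=-pv-p\mathbf 1_W$. Step 2 will show that $pe^v$ is almost surely integrable. Since $be^{g+v}=pe^v$,

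$$
\ell_{g+v}+be^{g+v}=\ell_g+p\mathbf 1_{W^c}+p\,\psi(v),\qquad\|\ell_g\|=\lambda\mathcal K(p).
$$

Apply Lemma 1 to $\hat g$ and $g+v$, and use $|e^v-1|\le|v|+\psi(v)$. This gives

$$
\|\hat f-p\|_1\le\|P_n-P_n'\|+P_n'(W^c)+\nu(W^c)+\lambda\mathcal K(p)+\int\{|v|+2\psi(v)\}\,d\nu. \tag{A.8}
$$

*Step 2: moments at a point.* Put
$$S(x)=n\int_W\psi\{G_x(y)/n\}\,d\nu(y).$$
Summing Lemma 4 over the good pieces and using Lemma 2(i) shows that $S(x)\le1$ for every $x\in\Omega$.

By Lemma 2(iii), for almost every $x$ we have $v(x)=\sum_i(Z_i-\mathrm EZ_i)$, where $Z_i=\mathbf 1_W(Y_i)G_x(Y_i)/n\ge0$. Hence

$$
\mathrm Ev(x)^2\le n\mathrm EZ_1^2\le2S(x),\qquad
\mathrm Ee^{v(x)}\le\exp\{n\mathrm E\psi(Z_1)\}=e^{S(x)} .
$$

In particular $\mathrm E\int e^vd\nu\le e$. Since $\mathrm Ev(x)=0$ and $S\le1$,

$$
\mathrm E\big[|v(x)|+2\psi\{v(x)\}\big]\le\sqrt{2S(x)}+2\{e^{S(x)}-1\}\le5\sqrt{S(x)}. \tag{A.9}
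$$

*Step 3: integration over the pieces.* For good $j$, use symmetry to apply Lemma 4 in the other variable:

$$
\int_{U_j}S\,d\nu=\int_W\Big\{n\int_{U_j}\psi(G_y/n)\,d\nu\Big\}d\nu(y)
\le2\theta_j\int_{U_j}\int G_x(y)\,d\nu(y)\,d\nu(x)=2\theta_j\nu_j. \tag{A.10}
$$

By the Cauchy–Schwarz inequality,

$$
\int_{U_j}\sqrt S\,d\nu\le\nu_j\sqrt{2\theta_j}\le2\sqrt{\nu_j/n}+\nu_j\sqrt{8/(n\lambda)}. \tag{A.11}
$$

Take expectations in (A.8), and use $S\le1$ on $W^c$. With (A.9) and (A.11) we obtain

$$
\mathrm E\|\hat f-p\|_1\le\|f_0-p\|_1+\lambda\mathcal K(p)+7\nu(W^c)+10\sum_{j\text{ good}}\sqrt{\frac{\nu_j}n}+\frac{5\sqrt8}{\sqrt{n\lambda}} .
$$

Now (3.2) follows from (A.7), the bound $\sum\sqrt{\nu_j}\le\Pi(A)$ and the triangle inequality. The deviation bound is McDiarmid's inequality, with the differences $2/n$ from Theorem 1(ii). ∎

**Proof of Corollary 1.** Part (ii) follows by substitution in (3.2).

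For (i), the densities $p\propto be^g$ with $g\in C_c^\infty(\Omega)$ are $L_1$-dense among all densities, and each has $\mathcal K(p)\le\int|\Delta g|<\infty$. For such $p$, $\Pi(A)$ is finite when $A$ is a finite union of closed squares in $\Omega$. These sets exhaust $\Omega$, so $\mathcal R_n(p)\to0$. By (3.2) the risk tends to zero. The deviation bound and the Borel–Cantelli lemma give almost sure convergence. ∎

**Proof of Corollary 2.** By Theorem 6.3 of Devroye and Lugosi (2001),

$$
\|\check f-f_0\|_1\le3\min_j\|\hat f_j-f_0\|_1+4\max_{A\in\mathcal A}\Big|P^\circ(A)-\int_Af_0\Big| .
$$

Condition on the first half of the sample. By Hoeffding's inequality, the last term has mean at most $C\{\log\log(3n)/n\}^{1/2}\le C'n^{-1/3}$.

For $1\le K\le n_1$, the grid contains a value within a factor two of $(K^2n_1)^{-1/3}$, and we apply (3.2) to it. For $K>n_1$ the claim is trivial. ∎

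### A.4 Proof of Theorems 4–6

**Proof of Theorem 4.** Constants in this proof are absolute.

(i) Fix a closed disc $\overline B(x_0,\rho_0)\subset\Omega$. For $\rho<\rho_0$ let
$$p_0(x)\propto\big[\min\{\rho_0,\max(\rho,|x-x_0|)\}\big]^{-4}.$$
Then $\mathcal E(\log p_0,\phi)$ is $8\pi$ times the difference of the averages of $\phi$ over the two circles, so $\mathcal K(p_0)\le16\pi$.

As $\rho\to0$, the mass of $B(x_0,\rho)$ tends to $1/2$. Also $\sqrt{p_0}$ is the sum of a constant tending to zero and a compactly supported function whose gradient has $L_1$ norm tending to $\sqrt{8\pi}$. Since $V(1)<\infty$, we can fix $\rho$ so that this mass exceeds $1/4$ and $\mathcal T(p_0)\le6$.

Let $M=\lceil c_0\min\{n,(K^2n)^{1/3}\}\rceil$ with $c_0\le1$. Place $M$ disjoint squares of side $\rho/\lceil\sqrt M\rceil$ in $B(x_0,\rho)$, where $p_0$ is constant. On each, let $\chi_j$ be a rescaled copy of one smooth compactly supported function that is bounded by one and odd in the first coordinate. Then $c/M\le\omega\le1/M$.

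With $\delta=\sqrt{M/(2n)}$, the densities of Lemma 6 satisfy

$$
\mathcal K(p_\zeta)\le16\pi+C\delta M\le C'(1+c_0^{3/2}K),\qquad
\mathcal T(p_\zeta)\le6+C\delta\sqrt M\le C'(1+c_0T).
$$

The last step uses $K\le T^{3/2}n^{1/4}$. For $c_0$ small and $C_0$ large, all $p_\zeta$ lie in $\mathcal F(K,T)$. Lemma 6 gives the lower bound $c\delta\ge c'\min\{1,(K/n)^{1/3}\}$.

(ii) Let $a=(10n)^{-1/2}$ and $M=\lceil c_0\min(n,T\sqrt n)\rceil$. Attach to a unit square a horizontal corridor of length $5Ma$ and width $a/(8M)$. Divide it into $M$ cells of length $5a$. Widen the second and fourth fifths of each cell into square rooms of side $a$. The resulting polygon is simply connected, with area in $[1,3/2]$ and perimeter at most $C(1+Ma)$.

Let $p_0$ be uniform. Let $\chi_j$ be continuous, equal to $1$ and $-1$ on the two rooms of cell $j$, zero outside that cell, and linear in the horizontal coordinate along its three passages. Then $1/(8n)\le\omega\le1/(2n)$. Take $\delta=1$.

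Integrating along the passages gives $|\mathcal E(\chi_j,\phi)|\le1/M$ for $|\phi|\le1$, so $\mathcal K(p_\zeta)\le1$. By (3.1), $\mathcal T(p_\zeta)\le C(1+Ma)$, which is at most $T$ for suitable $c_0$ and $C_0$. Lemma 6 gives the lower bound $cM/n\ge c'\min(1,T/\sqrt n)$. Combine this with (i) on the same polygon. ∎

**Proof of Theorem 5.** (i) Take $p=f_0$. We first show that

$$
\limsup_{\lambda\to0}\ \lambda\int G_x^2\,d\nu\le\frac1{4\pi}\qquad\text{for almost every }x. \tag{A.12}
$$

Let $x$ be a Lebesgue point of $p$ in the $L_3$ sense, with $p(x)>0$. Put $h=G_x/\|G_x\|_{L_2(\nu)}$, so that $Rh(x)=\|G_x\|_{L_2(\nu)}$ and $\langle Rh,Rh\rangle\le1$. With $x_z=x+z\sqrt{\lambda/p(x)}$, define
$$\varphi_\lambda(z)=\sqrt\lambda\,Rh(x_z),\qquad h_\lambda(z)=\sqrt\lambda\,h(x_z),\qquad p_\lambda(z)=p(x_z)/p(x).$$
On the rescaled domains, which exhaust $\mathbb R^2$,

$$
-\Delta\varphi_\lambda=p_\lambda(h_\lambda-\varphi_\lambda),\qquad\int p_\lambda h_\lambda^2=1,\qquad\int(|\nabla\varphi_\lambda|^2+p_\lambda\varphi_\lambda^2)\le1 .
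$$

Also $p_\lambda\to1$ locally in $L_3$. So $\varphi_\lambda$ is locally bounded in $H^1$, and hence in $W^{2,3/2}$. Any sequence $\lambda\to0$ has a subsequence along which $\varphi_\lambda$ converges locally uniformly to some $\varphi\in H^1(\mathbb R^2)$ with $\|\varphi-\Delta\varphi\|_2\le1$. Fourier inversion gives
$$\varphi(0)^2\le(2\pi)^{-2}\int_{\mathbb R^2}(1+|\xi|^2)^{-2}d\xi=\frac1{4\pi},$$
which proves (A.12).

Now use (A.8) with $A=\Omega$ and $Y_i=X_i$. The partition does not depend on $n$. By (A.7) and (A.10),
$$\nu(W^c)=O(n^{-1/2}),\qquad\mathrm E\int\psi(v)\,d\nu\le2\int S\,d\nu=O(k_n^{-1}+n^{-1/2}).$$
Both are $o(k_n^{-1/2})$. It remains to show that $\limsup\int\Gamma_n\,d\nu\le1$, where $\Gamma_n(x)=\sqrt{k_n}\,\mathrm E|v(x)|$.

We have $\Gamma_n^2\le2k_nS$. By (A.7) and (A.11), the integral of $\Gamma_n$ outside $U_1\cup\dots\cup U_N$ is at most $o(1)+C\sum_{j>N}\nu_j$. On each fixed $U_j$, the functions $\Gamma_n$ are bounded in $L_2(\nu)$ by (A.10), and so are uniformly integrable. Finally $\Gamma_n(x)^2\le4\pi\lambda_n\int G_x^2\,d\nu$, so $\limsup\Gamma_n\le1$ almost everywhere by (A.12). Apply the reverse Fatou lemma and let $N\to\infty$.

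(ii) Let $\Omega_l$ be an increasing exhaustion of $\Omega$ by relatively compact connected open sets. Let $N_l$ be the convolution of $-(2\pi)^{-1}\log|\cdot|$ with the restriction of $P_n-f_0\,dx$ to $\Omega_l$. The logarithm is locally square integrable, so
$$\mathrm E\|N_l\|_{L_1(\Omega_l)}\le C_ln^{-1/2}=o(\lambda_n).$$
For each $l$ we can therefore choose $n\ge l$ and a sample for which

$$
\|\hat f-f_0\|_1+l\,\|N_l\|_{L_1(\Omega_l)}\le(L+1/l)\lambda_n .
$$

Put $u_l=\hat g-N_l/\lambda_n$. On $\Omega_l$ we have $\Delta u_l=(\hat f-f_0)/\lambda_n$, which has $L_1$ norm at most $L+1/l$. The positive parts of $u_l$ are locally bounded in $L_1$. Along a subsequence, $u_l\to\log(f_0/b)\in[-\infty,\infty)$ almost everywhere.

Fix $j$ with $\int_{\Omega_j}f_0>0$. On $\Omega_j$, write $u_l$ as the logarithmic potential of $-\Delta u_l$ plus a harmonic function. The potentials are relatively compact in $L_1(\Omega_j)$. The harmonic parts are locally bounded above, by the mean value property.

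By Harnack's inequality, a subsequence of the harmonic parts converges locally uniformly, either to a harmonic function or to $-\infty$. The second alternative would force $f_0=0$ on $\Omega_j$. So along a subsequence $u_l\to\log(f_0/b)$ locally in $L_1$, and the bound on the Laplacian passes to the limit. ∎

**Proof of Theorem 6.** Constants may depend on $\gamma,\beta,m,r$ and $\kappa$. Since $\gamma\ge1$, for large $t$,

$$
\int_{B(0,1/2)}(f_0-t)_+\ge ct^{-(2-\gamma)/\gamma}\ge ct^{-(2-\gamma)}. \tag{A.13}
$$

*Kernel estimates.* If $|\det H|\ge n^{-2}$, then $\tilde f\le Cn^2$ and (A.13) applies. Otherwise $\tilde f$ puts mass at least $1/2$ on a set of area $O(1/n)$. This set has $f_0$-probability $o(1)$, uniformly, so $\int(f_0-\tilde f)_+\ge1/2-o(1)$.

*BPST estimates with $h=|\triangle|\ge n^{-3}$.* A triangle containing the origin contains a disc $D$ of radius $h/(4\beta)$ whose center is at distance between $h/(2\beta)$ and $h$ from the origin. On $D$, $\tilde g$ is a polynomial of degree at most $m$. Rescaling by $h$ gives
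$$\int_D|e^{\tilde g}-f_0|\ge ch^{2-\gamma}\ge cn^{-3(2-\gamma)}.$$
Indeed, the rescaled discs form a compact family. If no such $c$ existed, polynomials of degree at most $m$ would converge almost everywhere to $-\gamma\log|x|$ on some disc, which is impossible.

*BPST estimates with $h<n^{-3}$.* Write $\Lambda=\mathcal E_2(\tilde g)$. Stationarity in the constant direction gives $\int e^{\tilde g}=1$. By (2.2), Jensen's inequality and $\|s_{y,\rho}\|_2=C\rho$,

$$
\tilde g(y)\le-\log(\pi\rho^2)+C\rho\sqrt\Lambda\qquad\text{whenever }\overline B(y,\rho)\subset\Omega. \tag{A.14}
$$

If $\Lambda\le n^{10}$, take $\rho=n^{-5}$. Then $\tilde f\le Cn^{10}$ on $B(0,1/2)$, and (A.13) gives the claim.

Suppose instead that $\Lambda>n^{10}$. By the Borel–Cantelli lemma, almost surely for large $n$ all observations are farther than $n^{-5}$ from $\partial\Omega$. Compare the criterion at $\tilde g$ with its value at the uniform density, and use (A.14) with $\rho=\Lambda^{-1/2}$. This gives
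$$\lambda\Lambda\le\log4+\int\tilde g\,dP_n\le C+\log\Lambda,$$
so $\lambda\sqrt\Lambda\le Cn^{-5}\log n$.

Let $\chi$ be smooth and supported in the unit disc, with $0\le\chi\le\chi(0)=1$. Put
$$\varphi(x)=1-\prod_i\big[1-\chi\{n(x-X_i)\}\big].$$
Then $0\le\varphi\le1$, $\varphi(X_i)=1$ and $\|D^2\varphi\|_\infty\le Cn^4$. The support of $\varphi$ has area at most $\pi/n$.

By (2.4), $\|\varphi-\mathcal Q\varphi\|_\infty\le Cn^{-2}$ and $\mathcal E_2(\mathcal Q\varphi)\le Cn^8$. Stationarity in the direction $\mathcal Q\varphi$ yields

$$
\Big|\int\mathcal Q\varphi\,dP_n-\int\tilde f\,\mathcal Q\varphi\Big|\le2\lambda\sqrt\Lambda\,\mathcal E_2(\mathcal Q\varphi)^{1/2}\le\frac{C\log n}n .
$$

Thus $\int\tilde f\varphi\to1$ while $\int f_0\varphi\to0$, uniformly over these estimates. Hence $\|\tilde f-f_0\|_1\ge1-o(1)$ in this last case. ∎
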